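\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Ex}{Example}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Approximate controllability of second order systems]{Approximate controllability of second order impulsive functional evolution equations: a short proof and a corrected hypothesis}
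\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 34K30, 34K45, 47H10}
\keywords{Approximate controllability, non-instantaneous impulses, nonlocal conditions, evolution operator, Schauder projection}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Arora, Singh, Mohan and Dabas on non-autonomous second order functional evolution equations with non-instantaneous impulses and nonlocal conditions. One hypothesis has to be corrected: the linear system must be approximately controllable on the interval after the last impulse, and not merely on the whole interval. We assume a compact evolution operator, an integrably bounded nonlinearity, bounded completely continuous impulses with bounded time derivatives, and continuous nonlocal terms of small linear growth, the one for the position being completely continuous. If there is only one impulse, we also assume that the nonlocal terms are bounded or that the impulse has relatively compact range. The smallness condition of the original theorem, as used in its proof, implies the first alternative. Under these assumptions the corrected hypothesis is necessary and sufficient for approximate controllability, in any Banach space. The proof uses a finite partition of unity and one application of Schauder's theorem. Two examples for the wave equation show that neither the correction nor the condition for a single impulse can be omitted.
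\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A control system is exactly controllable if every state can be reached at a prescribed time, and approximately controllable if the reachable states are dense. In infinite dimensions, compactness usually rules out the first property \cite{TR}. For a semilinear equation one therefore asks whether the second property is inherited from the linear part. This question has been studied for equations with delay, with nonlocal initial conditions in the sense of Byszewski and Lakshmikantham \cite{BL}, and with the non-instantaneous impulses of Hern\'andez and O'Regan \cite{HO}, which prescribe the state during whole intervals of time.

Two methods are in common use. The resolvent method of Bashirov and Mahmudov \cite{BM,MN} builds a regularized feedback from the controllability Gramian. It solves a fixed point problem for each value of a parameter $\lambda$ and then lets $\lambda\downarrow0$. Outside Hilbert spaces the feedback contains the nonlinear duality mapping, so geometric assumptions on the space are needed; see \cite{ASMD} and, for a recent instance, \cite{JAM}. The second method, used for example in \cite{BG,LZ,HP}, corrects a given trajectory during a short final interval. It is brief once solutions are known to exist, but it requires linear controllability on arbitrarily short intervals. That requirement fails for the wave equation of Section~\ref{app}.

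Arora, Singh, Mohan and Dabas \cite{ASMD} applied the resolvent method to the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
x''(t)&=\mathrm{A}(t)x(t)+\B u(t)+f(t,x_t), && t\in(s_i,t_{i+1}],\ 0\le i\le N,\\
x(t)&=\rho_i(t,x(t_i^-)),\quad x'(t)=\rho_i'(t,x(t_i^-)), && t\in(t_i,s_i],\ 1\le i\le N,\\
x(t)&=\phi(t), && t\in[-q,0),\\
x(0)&=\phi(0)+g(x),\quad x'(0)=\eta+h(x),
\end{aligned}
\right.
\end{equation}
on $J=[0,T]$. We consider it in the following setting:
\begin{itemize}
\item $\X\ne\{0\}$ and $\U$ are Banach spaces, $\B:\U\to\X$ is linear with $\norm{\B}\le M_B$, and $u\in\mathrm{L}^2(J;\U)$;
\item $N\ge1$, $0=t_0=s_0<t_1<\dots<t_N<t_{N+1}=T$, and $s_i\in[t_i,t_{i+1}]$;
\item $q>0$ is the delay, and $x_t(\theta)=x(t+\theta)$ for $\theta\in[-q,0]$;
\item $\mathrm{A}(\cdot)$, $f$, $\rho_i$, $g$ and $h$ are as described in Section~\ref{pre}.
\end{itemize}
Their main result \cite[Theorem 3.3]{ASMD} takes $\X$ separable and reflexive with strictly convex dual, and $\U$ a separable Hilbert space. It asserts approximate controllability under a resolvent condition on the linear system and the inequality
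\begin{equation}\label{small}
K\Big[1+\frac{(\tilde MM_B)^2T}{\lambda}\Big]<1 .
\end{equation}
Here $\tilde M$ bounds the evolution operator and $K$ measures the linear growth of $g$ and $h$.

Two points in that statement need attention. First, the resolvent condition is assumed on $[0,T]$, but the proof uses it on $[s_N,T]$. With the former hypothesis the statement is false (Example~\ref{ex1}). Second, the proof lets $\lambda\downarrow0$, so it needs \eqref{small} for arbitrarily small $\lambda$, and this forces $K=0$. Requiring \eqref{small} for just one $\lambda$ amounts to $K<1$.

We prove the theorem with the hypothesis on $[s_N,T]$, and we show that approximate controllability of the linear system on this interval is also necessary (Theorem~\ref{main} and Corollary~\ref{cor}). Thus the correction discards no system for which the original conclusion holds. For $N\ge2$ our proof needs only $K<1$. For $N=1$ it covers $K=0$, and also $K<1$ when the impulse has relatively compact range. Example~\ref{ex2} shows that for $N=1$ no positive bound on $K$ suffices by itself.

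The argument is as follows. We apply no control before time $s_N$. The terminal errors that the control has to cancel then lie in a compact set, which does not depend on the size of the control. Finitely many controls cancel all these errors up to $\varepsilon$. We interpolate between them and apply Schauder's theorem once. No optimal control problem, resolvent estimate, weak convergence or passage to the limit in $\lambda$ is needed.

The tools are classical. The interpolation is Schauder's projection (see \cite{GD}). The plan of inserting a continuous right inverse, exact or approximate, into a fixed point map goes back at least to Seidman \cite{SE} and to Naito and Seidman \cite{NS}, and we claim no novelty for it. Nonlinear perturbations of operators with dense range between Hilbert spaces are studied in \cite{LMS}. What is specific to \eqref{sys} is the choice of an invariant set on which the terminal errors are compact, although the nonlocal terms feed the control back into the initial data.

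Section~\ref{pre} contains the assumptions and a compactness lemma. The theorem is proved in Section~\ref{sec3}. Section~\ref{app}, on which the proof does not depend, treats the wave equation.

\section{Preliminaries}\label{pre}

We call a map \emph{completely continuous} if it is continuous and sends bounded sets to relatively compact sets. Two standard theorems will be used. By the Arzel\`a--Ascoli theorem, an equicontinuous and pointwise relatively compact subset of $\mathrm{C}([a,b];\X)$ is relatively compact. By Schauder's theorem, a completely continuous self-map of a nonempty, closed, bounded, convex subset of a Banach space has a fixed point.

\subsection{Evolution operator}
As in \cite{ASMD}, the equation $x''=\mathrm{A}(t)x$ is assumed to have an evolution operator $\cS:J\times J\to\mathcal{L}(\X)$ in the sense of Kozak \cite{MK}. We need only the following part of the definition. For each $z\in\X$ the map $(t,s)\mapsto\cS(t,s)z$ is continuously differentiable, and, with $\cC(t,s)=-\partial_s\cS(t,s)$,
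\[
\cS(s,s)=0,\qquad \cC(s,s)=\mathrm{I}.
\]
By the uniform boundedness principle there are constants $M,\tilde M,\ell$ such that
\begin{equation}\label{bounds}
\norm{\cC(t,s)}\le M,\quad \norm{\cS(t,s)}\le\tilde M,\quad
\norm{\cS(t,s)-\cS(t',s')}\le\ell\big(|t-t'|+|s-s'|\big).
\end{equation}
For $a\in J$ and $v\in\mathrm{L}^1(J;\X)$, put
\[
(\cQ_av)(t)=\int_a^t\cS(t,s)v(s)\dd s,\qquad t\in[a,T].
\]

\begin{lem}\label{lemQ}
Suppose that $\cS(t,s)$ is compact for all $s\le t$. Then $z\mapsto\cS(\cdot,a)z$ and $\cQ_a$ are compact linear operators into $\mathrm{C}([a,T];\X)$, from $\X$ and from $\mathrm{L}^1(J;\X)$ respectively.
\end{lem}

\begin{proof}
Since $\cS(s,s)=0$, we have $(\cQ_av)(t)=\int_a^T\cS(\max\{t,s\},s)v(s)\dd s$. By \eqref{bounds}, both operators therefore send the unit ball to a family of $\ell$-Lipschitz functions. By the Arzel\`a--Ascoli theorem it remains to check compactness at each fixed $t$. For the first operator this is the hypothesis. For the second, take a partition $(\tau_k)$ of $[a,t]$ with mesh $\delta$. The operator $v\mapsto\sum_k\cS(t,\tau_k)\int_{\tau_{k-1}}^{\tau_k}v(s)\dd s$ is compact, and it differs from $v\mapsto(\cQ_av)(t)$ by at most $\ell\delta$ in norm. Let $\delta\to0$.
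\end{proof}

\subsection{Assumptions and mild solutions}
Let $\cD$ be the space of piecewise continuous functions $\psi:[-q,0]\to\X$, with $\norm{\psi}_\cD=\frac1q\int_{-q}^0\norm{\psi(\theta)}\dd\theta$. Let $\PC$ consist of the functions $x:J\to\X$ that are continuous on $[0,t_1]$ and on each $(t_i,t_{i+1}]$, and have right limits at $t_1,\dots,t_N$. It is a Banach space under the supremum norm $\norm{\cdot}_\infty$, and $x(t_i^-)=x(t_i)$. The maps $g$ and $h$ are defined on the functions $x:[-q,T]\to\X$ that agree with an element $\psi$ of $\cD$ on $[-q,0)$ and with an element of $\PC$ on $J$. These functions carry the norm $\norm{x}_q=\norm{\psi}_\cD+\sup_J\norm{x(t)}$.

\begin{Ass}\label{ass}\leavevmode
\begin{itemize}
\item[(H1)] The operator $\cS(t,s)$ is compact for $0\le s\le t\le T$.
\item[(H2)] The map $f:J\times\cD\to\X$ is strongly measurable in $t$ for each $\psi$, and continuous in $\psi$ for a.e.\ $t$. There is $\gamma\in\mathrm{L}^1(J)$ with $\norm{f(t,\psi)}\le\gamma(t)$ for a.e.\ $t$ and all $\psi$.
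\item[(H3)] Each $\rho_i:[t_i,s_i]\times\X\to\X$ is continuously differentiable in $t$, with derivative $\rho_i'$. For each $t$, the map $\rho_i(t,\cdot)$ is completely continuous and $\rho_i'(t,\cdot)$ is continuous. All the $\rho_i$ and $\rho_i'$ are bounded in norm by a constant $d$.
\item[(H4)] The map $g$ is completely continuous, $h$ is continuous, and
\[
\norm{g(x)}\le M_g\norm{x}_q+M_0,\qquad \norm{h(x)}\le M_h\norm{x}_q+M_0
\]
for some constants $M_g,M_h,M_0\ge0$. We put $K=MM_g+\tilde MM_h$.
\end{itemize}
\end{Ass}

\begin{rem}\label{compare}
The assumptions (H1), (H3), (H4) and (H5) of \cite{ASMD} imply Assumption~\ref{ass}, with the same $K$. Their (H5) is our (H2) with $\gamma\in\mathrm{L}^2$, once $f$ is extended by zero to the impulse intervals. Their (H3) is ours, and their (H4) gives ours with $M_0=\max\{M_g,M_h\}$.

Their (H1) concerns the case $\mathrm{A}(t)=\mathrm{A}+\mathrm{P}(t)$. Here $\mathrm{A}$ generates a strongly continuous cosine family $\mathrm{C}_0$, $\mathrm{E}$ is the Banach space of those $z$ for which $\mathrm{C}_0(\cdot)z$ is of class $\mathrm{C}^1$, $\mathrm{P}(t)\in\mathcal{L}(\mathrm{E};\X)$, and $\mathrm{P}(\cdot)z$ is of class $\mathrm{C}^1$ for each $z\in\mathrm{E}$. They assume that the sine family of $\mathrm{A}$ is compact. Henr\'iquez \cite[Theorem 1.2]{HR} proved that in this situation $\cS$ exists and satisfies our (H1).
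\end{rem}

Fix $\phi\in\cD$ and $\eta\in\X$, and extend every $x\in\PC$ by $\phi$ to $[-q,0)$. The position and velocity with which the motion starts at $s_i$ are
\begin{align*}
\alpha_0(x)&=\phi(0)+g(x), & \beta_0(x)&=\eta+h(x),\\
\alpha_i(x)&=\rho_i(s_i,x(t_i)), & \beta_i(x)&=\rho_i'(s_i,x(t_i)),\qquad 1\le i\le N.
\end{align*}
Write $\cN(x)(s)=f(s,x_s)$, $I_0=[0,t_1]$, and $I_i=(s_i,t_{i+1}]$ for $i\ge1$. Define
\begin{equation}\label{F}
(\cF x)(t)=
\begin{cases}
\cC(t,s_i)\alpha_i(x)+\cS(t,s_i)\beta_i(x)+(\cQ_{s_i}\cN(x))(t), & t\in I_i,\ 0\le i\le N,\\
\rho_i(t,x(t_i)), & t\in(t_i,s_i],\ 1\le i\le N.
\end{cases}
\end{equation}
Define the bounded linear operator $\Lambda:\mathrm{L}^2(J;\U)\to\PC$ by $\Lambda u=\cQ_{s_i}(\B u)$ on each $I_i$ and $\Lambda u=0$ elsewhere. The usual variation of constants formula, which is the definition used in \cite{ASMD}, then reads as follows.

\begin{Def}
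A function $x\in\PC$ is a \emph{mild solution} of \eqref{sys} with control $u$ if
\[
x=\cF x+\Lambda u .
\]
The system \eqref{sys} is \emph{approximately controllable} on $J$ if, for all $\phi$ and $\eta$, the values $x(T)$ of its mild solutions, taken over all controls, are dense in $\X$.
\end{Def}

\section{Approximate Controllability of the Semilinear System}\label{sec3}

\subsection{Linear control problem}
For $a\in J$, define $L_a:\mathrm{L}^2([a,T];\U)\to\X$ by
\[
L_au=\int_a^T\cS(T,s)\B u(s)\dd s .
\]
The linear system $x''=\mathrm{A}(t)x+\B u$ is approximately controllable on $[a,T]$ exactly when $L_a$ has dense range. We write $L=L_{s_N}$. Note that $(\Lambda u)(T)=L(u|_{[s_N,T]})$.

In the setting of \cite{ASMD}, let $\mathcal{J}:\X\to\X^*$ be the duality mapping and let $\Psi_a^T=\int_a^T\cS(T,s)\B\B^*\cS(T,s)^*\dd s$. The resolvent condition on $[a,T]$ is the following.
\begin{itemize}
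\item[$(\mathrm{R}_a)$] For each $y\in\X$, the equations $\lambda z_\lambda+\Psi_a^T\mathcal{J}[z_\lambda]=\lambda y$, $\lambda>0$, have solutions with $z_\lambda\to0$ as $\lambda\downarrow0$.
\end{itemize}
Hypothesis (H0) of \cite{ASMD} is $(\mathrm{R}_0)$. We use this type of condition only through the implication
\begin{equation}\label{dense}
(\mathrm{R}_a)\quad\Longrightarrow\quad L_a\text{ has dense range}.
\end{equation}
Indeed, $y-z_\lambda=L_au_\lambda$ for the continuous control $u_\lambda(s)=\lambda^{-1}\B^*\cS(T,s)^*\mathcal{J}[z_\lambda]$.

\begin{lem}\label{lemG}
Suppose that $L$ has dense range. Let $Y\subset\X$ be compact and let $\varepsilon>0$. Then there is a continuous map $\Gamma:Y\to\mathrm{L}^2([s_N,T];\U)$ such that $\norm{L\Gamma(y)-y}<\varepsilon$ for all $y\in Y$.
\end{lem}

\begin{proof}
Cover $Y$ by finitely many open balls of radius $\varepsilon$ with centres $Lu_1,\dots,Lu_k$. Put
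\[
\chi_j(y)=\max\{0,\varepsilon-\norm{y-Lu_j}\},\qquad
\Gamma(y)=\frac{\sum_j\chi_j(y)u_j}{\sum_j\chi_j(y)} .
\]
The denominator is positive on $Y$, so $\Gamma$ is continuous. The point $L\Gamma(y)$ is a convex combination of those $Lu_j$ that lie at distance less than $\varepsilon$ from $y$.
\end{proof}

\subsection{The semilinear system}
We first record the properties of $\cF$. No control enters here.

\begin{lem}\label{lemF}
Under Assumption~\ref{ass}, the map $\cF:\PC\to\PC$ is completely continuous. There is a constant $c$ such that, for all $x\in\PC$,
\begin{equation}\label{growth}
\norm{(\cF x)(t)}\le
\begin{cases}
c+K\norm{x}_\infty, & 0\le t\le t_1,\\
c, & t_1<t\le T.
\end{cases}
\end{equation}
\end{lem}

\begin{proof}
The map $s\mapsto x_s\in\cD$ is continuous, because translation is continuous in $\mathrm{L}^1$. Hence $\cN(x)$ is strongly measurable by (H2). Since $\norm{x_s-y_s}_\cD\le\norm{x-y}_\infty$, dominated convergence shows that $\cN:\PC\to\mathrm{L}^1(J;\X)$ is continuous. It is bounded by $\norm{\gamma}_{\mathrm{L}^1}$. Now \eqref{growth} follows from \eqref{F}, \eqref{bounds}, (H3) and (H4).

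The two expressions in \eqref{F} agree at $t=s_i$. It therefore suffices to show that each of them is completely continuous as a map into the continuous functions on the corresponding closed interval.

Consider $[s_i,t_{i+1}]$. The first term is the bounded linear operator $z\mapsto\cC(\cdot,s_i)z$ applied to the completely continuous map $\alpha_i$. The other two terms are the compact operators of Lemma~\ref{lemQ} applied to $\beta_i$ and $\cN$, which are continuous and bounded on bounded sets.

On $[t_i,s_i]$, all the functions $\rho_i(\cdot,z)$ are $d$-Lipschitz. By (H3) they depend continuously on $z$ at each $t$, and hence uniformly in $t$. For $z$ in a bounded set they are pointwise relatively compact, so the Arzel\`a--Ascoli theorem applies.
\end{proof}

\begin{thm}\label{main}
Let Assumption~\ref{ass} hold with $K<1$, and suppose that at least one of the following conditions is satisfied:
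\[
\text{\rm(a) } K=0;\qquad \text{\rm(b) } N\ge2;\qquad \text{\rm(c) } \rho_N(s_N,\X)\text{ is relatively compact}.
\]
Then \eqref{sys} is approximately controllable on $J$ if and only if $L$ has dense range, that is, if and only if the linear system is approximately controllable on $[s_N,T]$.
\end{thm}

\begin{proof}
Suppose that $L$ has dense range. Fix $\phi$, $\eta$, a target $\zeta\in\X$ and $\varepsilon>0$. Controls on $[s_N,T]$ are extended by zero to $J$, so that $(\Lambda u)(t_N)=0$ for all of them.

\medskip\noindent\textbf{Step (1):} \emph{The terminal errors lie in a compact set.}
In cases (a) and (b) put
\[
W=\{x\in\PC:\norm{x(t_N)}\le c\},
\]
and otherwise put $W=\PC$. The set $W$ is closed and convex, and it contains $0$. By \eqref{growth},
\begin{equation}\label{inv}
\cF x+\Lambda u\in W\qquad\text{for all }x\in\PC\text{ and }u\in\mathrm{L}^2([s_N,T];\U).
\end{equation}
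The set $\alpha_N(W)$ is relatively compact, by (H3) or by (c). The maps $\beta_N$ and $\cN$ are bounded on all of $\PC$, and
\[
(\cF x)(T)=\cC(T,s_N)\alpha_N(x)+\cS(T,s_N)\beta_N(x)+(\cQ_{s_N}\cN(x))(T).
\]
By Lemma~\ref{lemQ}, the closure $Y$ of $\{\zeta-(\cF x)(T):x\in W\}$ is therefore compact.

\medskip\noindent\textbf{Step (2):} \emph{A fixed point reaches the target up to $\varepsilon$.}
Take $\Gamma$ from Lemma~\ref{lemG} and define
\[
\Phi x=\cF x+\Lambda\Gamma\big(\zeta-(\cF x)(T)\big),\qquad x\in W .
\]
By \eqref{inv}, $\Phi$ maps $W$ into $W$. The second term is continuous and takes its values in the compact set $\Lambda\Gamma(Y)$, so its norm is at most some constant $c'$. By Lemma~\ref{lemF}, $\Phi$ is completely continuous and $\norm{\Phi x}_\infty\le c+c'+K\norm{x}_\infty$. Hence $\Phi$ maps
\[
\Big\{x\in W:\norm{x}_\infty\le\frac{c+c'}{1-K}\Big\}
\]
into itself, and Schauder's theorem gives a fixed point $x$. Put $y=\zeta-(\cF x)(T)$. Then $x$ is a mild solution with control $\Gamma(y)$, and
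\[
\norm{x(T)-\zeta}=\norm{L\Gamma(y)-y}<\varepsilon .
\]

\medskip\noindent\textbf{Step (3):} \emph{Necessity.}
By \eqref{growth}, every mild solution satisfies $\norm{x(T)-(\Lambda u)(T)}\le c$. If the values $x(T)$ are dense, then every point of $\X$ has distance at most $c$ from the range of $L$. Apply this to $nz$, with $z\in\X$ and $n\in\mathbb{N}$. Since the range is a subspace, the distance from $z$ to it is at most $c/n$. So the range is dense.
\end{proof}

In view of Remark~\ref{compare}, the first assertion below is \cite[Theorem 3.3]{ASMD} with $(\mathrm{R}_{s_N})$ in place of $(\mathrm{R}_0)$.

\begin{cor}\label{cor}
Let $\X$ be separable and reflexive with strictly convex dual, and let $\U$ be a separable Hilbert space. Suppose that Assumption~\ref{ass} and $(\mathrm{R}_{s_N})$ hold. If \eqref{small} holds for every $\lambda>0$, then \eqref{sys} is approximately controllable on $J$. If $N\ge2$, or if $\rho_N(s_N,\X)$ is relatively compact, it is enough that \eqref{small} hold for one $\lambda>0$.
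\end{cor}

\begin{proof}
By \eqref{dense}, $L$ has dense range. In particular $\tilde MM_B>0$. So \eqref{small} for every $\lambda$ gives $K=0$, and \eqref{small} for one $\lambda$ gives $K<1$. Apply Theorem~\ref{main}.
\end{proof}

\begin{rem}\leavevmode
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass} with $K<1$, every control $u$ has a mild solution. Apply Schauder's theorem to $x\mapsto\cF x+\Lambda u$ on a large ball.
\item[(ii)] The proof of Theorem~\ref{main} also covers the system without impulses ($N=0$) when $g=h=0$. Then $\alpha_0$ and $\beta_0$ are constant, and one takes $W=\PC$.
\item[(iii)] If $\B$ has dense range and $s_N<T$, then $L$ has dense range. Indeed, a functional $x^*$ that annihilates the range of $L$ satisfies $\langle\cS(T,s)\B v,x^*\rangle=0$ for $s\in[s_N,T]$ and $v\in\U$. Differentiating at $s=T$ gives $\langle\B v,x^*\rangle=0$, so $x^*=0$. This is the argument of \cite[Section 4]{ASMD}, which works equally well on $[s_N,T]$.
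\end{itemize}
\end{rem}

\section{Application}\label{app}

We consider a vibrating string with fixed ends and one scalar control. Let $\X=\mathrm{L}^2((0,\pi);\mathbb{R})$, with orthonormal basis $w_n(\xi)=\sqrt{2/\pi}\sin n\xi$, $n\ge1$. Write $z^{(n)}=\langle z,w_n\rangle$. Let $\mathrm{A}(t)=\partial_\xi^2$ with Dirichlet conditions, let $\U=\mathbb{R}$, and let $\B u=u\sum_nn^{-4}w_n$. Then
\[
\cS(t,s)w_n=\frac{\sin n(t-s)}{n}\,w_n,\qquad \cC(t,s)w_n=\cos n(t-s)\,w_n .
\]
Thus the sine family is compact, (H1) holds, and we may take $M=\tilde M=1$.

We claim that
\begin{equation}\label{time}
(\mathrm{R}_a)\quad\Longleftrightarrow\quad L_a\text{ has dense range}\quad\Longleftrightarrow\quad T-a\ge\pi .
\end{equation}
For the first equivalence, note that $\mathcal{J}=\mathrm{I}$ and $\Psi_a^T=L_aL_a^*$. By the spectral theorem, $\lambda(\lambda\mathrm{I}+\Psi_a^T)^{-1}$ tends strongly to the orthogonal projection onto $\ker L_a^*$. For the second, we have $(L_a^*z)(s)=p_z(T-s)$, where $p_z(\tau)=\sum_nn^{-5}z^{(n)}\sin n\tau$. If $p_z$ vanishes on $[0,\pi]$, then $z=0$. If $T-a<\pi$, take a nonzero smooth function with compact support in $(T-a,\pi)$. Its sine coefficients decay faster than any power of $n$, so on $[0,\pi]$ it equals $p_z$ for some nonzero $z\in\X$. This $z$ lies in $\ker L_a^*$.

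\begin{Ex}[The last interval decides]\label{ex1}
Let $f$, $\rho_i$, $g$ and $h$ be any maps that satisfy the hypotheses of Theorem~\ref{main}. By \eqref{time}, the semilinear string is approximately controllable if and only if $T-s_N\ge\pi$.

In particular, take $T=\pi$, $N=1$, $t_1=\pi/4$, $s_1=\pi/2$ and $f=g=h=\rho_1=0$. Then $(\mathrm{R}_0)$ holds, and \eqref{small} holds for every $\lambda$ with $K=0$. All hypotheses of \cite[Theorem 3.3]{ASMD}, as printed, are satisfied. But the reachable set is the range of $L_{\pi/2}$, which is not dense.
\end{Ex}

\begin{Ex}[One impulse and a small nonlocal term]\label{ex2}
Take $N=1$, $t_1=\pi/2$, $s_1=\pi$ and $T=2\pi$. Both $(\mathrm{R}_0)$ and $(\mathrm{R}_{s_1})$ hold by \eqref{time}. Given $\kappa\in(0,1)$, choose an odd integer $m\geq3$ with $\kappa m^2\ge6$. Let $f=g=0$, $\phi=0$, $\eta=0$, and
\[
h(x)=\kappa\sup_{t\in J}\norm{x(t)}\,w_m,\qquad \rho_1(t,z)=\sigma\big(m^3|z^{(m)}|\big),
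\]
where
\[
\sigma(\tau)=\sum_{n\ge1}\max\{0,1-|n-\tau-5|\}\,w_n,\qquad\tau\ge0 .
\]
The curve $\sigma$ is continuous, lies in the unit ball, and has first coordinate zero. Since $\rho_1$ depends on a single coordinate of $z$, it is completely continuous, and $\rho_1'=0$. So Assumption~\ref{ass} holds with $K=\kappa$. We show that every mild solution satisfies $\norm{x(T)}\ge3/10$. The system is therefore not approximately controllable, however small $\kappa$ is.

Let $y=\cQ_a(\B u)$. The coordinate $y^{(n)}$ solves $v''+n^2v=n^{-4}u$ with zero data at $a$. Hence $y^{(n)}-n^{-4}y^{(1)}$ solves $v''+n^2v=-n^{-4}(n^2-1)y^{(1)}$ with zero data. Variation of constants gives, for $0\le t-a\le\pi$,
\begin{equation}\label{modes}
|y^{(n)}(t)|\le\big(n^{-4}+\pi n^{-3}\big)\sup_{[a,t]}|y^{(1)}|\le5n^{-3}\sup_{[a,t]}|y^{(1)}| .
\end{equation}

Now let $x$ be a mild solution, and put $r=\norm{x}_\infty$ and $\tau=m^3|x^{(m)}(t_1)|$. On $[0,t_1]$ we have
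\[
x(t)=\kappa r\,\frac{\sin mt}{m}\,w_m+y(t),\qquad y=\cQ_0(\B u).
\]
Thus $|y^{(1)}|=|x^{(1)}|\le r$ there. Since $|\sin mt_1|=1$, \eqref{modes} gives $\tau\ge(\kappa m^2-5)r\ge r$.

On $(s_1,T]$ we have
\[
x(t)=\cC(t,\pi)\sigma(\tau)+y(t),\qquad y=\cQ_\pi(\B u),
\]
so again $|y^{(1)}|=|x^{(1)}|\le r\le\tau$. Choose an integer $n$ with $|n-\tau-5|\le1/2$. Then $n\ge5$, $n\ge\tau$ and $\sigma(\tau)^{(n)}\ge1/2$. Since $|\cos n\pi|=1$, \eqref{modes} yields
\[
\norm{x(T)}\ge|x^{(n)}(T)|\ge\frac12-\frac{5\tau}{n^3}\ge\frac12-\frac15=\frac3{10}.
\]
\end{Ex}

\end{document}
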